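# Chained one-bit stochastic gradient descent: the variance of compressed aggregation on every network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every communication network, how much variance one-bit gradient compression must add to distributed stochastic gradient descent (SGD). Suppose that each link of a network $G$ with $N$ workers carries one bit per coordinate and iteration. Up to a power of $\log\log N$, the smallest possible variance inflation is $N/M(G)$, where $M(G)$ is an explicit functional of the packing numbers of the workers. The upper bound is attained by an unbiased scheme that only dithers, adds and routes. The lower bound holds for all protocols, with arbitrary coding and any number of interactions, whereas cut-set arguments leave a gap of order $\log N$. As a consequence, we locate an isoperimetric threshold. If every set containing $n\le N/2$ workers has at least $(\log n)^\alpha$ boundary links, then one bit preserves the linear speedup of SGD when $\alpha>1$, and it can fail to do so when $\alpha<1$.

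## 1 Introduction

Distributed SGD gains its speed by averaging: $N$ independent stochastic gradients have a mean whose variance is $N$ times smaller. Gradient compression aims to keep this gain while sending very few bits [1, 2]. For a parameter server, Stollenwerk and Jacques [15] combine a randomized Hadamard transform with dithered one-bit quantization. Their algorithm FO-SGD compresses both directions of communication with controlled variance. In their analysis the second compression, applied to the average, already needs more bits than the first. On a general network, partial sums are compressed many times, and the accumulated error is a recognized obstacle in practice [11]. This raises the question of which networks allow one-bit communication with controlled variance.

Earlier results come from two directions. The first is the rate-distortion theory of Gaussian sums. Cut-set bounds were given in [7, 16]. For trees, Yang, Grover and Kar [18] proved that distortion accumulates, and obtained bounds that become tight as the distortion tends to zero. SGD tolerates a distortion as large as the sampling noise, and these bounds say little there. The second direction is the coin problem in data streams. Approximating a sum of $N$ random signs requires $\Omega(\log N)$ bits of memory, in one pass [3] or a constant number of passes [4]. In our language, this concerns a path or a directed ring. Conversely, rounding along a spanning tree needs a number of bits logarithmic in its depth [12]. Recent treatments of general networks [17, 19] count exact coordinates or symbols, so the cost of requantization does not appear in them.

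In this work, we treat all networks and all protocols. Let $\Gamma(G)$ be the smallest factor by which one-bit communication on $G$ inflates the second moment of the averaged gradient (Def. 3.2). With $\mathcal L:=\log_2\log_2(16N)$, our main result is

$$
\frac{c}{\mathcal L^{6}}\,\frac{N}{M(G)}\ \le\ \Gamma(G)\ \le\ C\mathcal L\,\frac{N}{M(G)}, \tag{1.1}
$$

where $M(G)$ is the geometric quantity of Def. 3.3. The ratio $N/M(G)$ ranges from $1$ to order $\log N$. We obtain *(i)* an unbiased algorithm attaining the upper bound, *(ii)* a converse showing that coding and interaction improve on it by at most a power of $\log\log N$, and *(iii)* an isoperimetric condition, with optimal exponent, under which $\Gamma(G)$ is bounded by a constant.

Several ingredients are borrowed. The algorithm combines the quantizer of [1] with Dudley's chaining and with hierarchical aggregation in the spirit of [9]. Lemma A.1 is the accumulation identity of [18], written for arbitrary cuts. The idea that a running sum stores information at many scales is from [3], although our proof is different. Packing balls around terminals is the moat method of network design [10], and weighted families of cuts were used for communication bounds in [5]. The main new step, Lemma 6.2, shows that the costs of different scales essentially add up on every network, even when they use the same links.

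## 2 Motivating example

This section is heuristic. Consider a ring and a square torus, each with a worker at every vertex. No single cut distinguishes them for our purposes. If one side of a cut could act as a single machine, it could send its partial sum with constant relative error using one bit per coordinate.

Now aggregate in levels, merging groups of $2^j$ neighbouring workers at level $j$. There are $N2^{-j}$ partial sums at this level. On the torus each travels a distance of about $2^{j/2}$. If different coordinates use translated copies of the hierarchy, each link carries about $2^{-j/2}$ level-$j$ values per coordinate. This is summable in $j$, even if the precision slowly increases with the level.

On the ring each partial sum travels a distance of about $2^j$. Every level then puts a constant load on every link, and there are $\log_2N$ levels. One might hope to avoid this by coding several levels into the same bits. We will prove that this gains very little on any network, and that the total distance travelled over all levels is the relevant quantity.

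## 3 Preliminaries

Throughout, $c,C,C_0,\dots$ are positive absolute constants. Vectors are written in bold and $\|\cdot\|$ is the Euclidean norm.

**Networks and protocols.** A *network* is a finite connected multigraph $G=(V,E)$ with a set $W\subset V$ of $N\ge2$ workers and a server $o\in V$. Other vertices are relays, and parallel links model larger capacities. For $K\subset V$, we write $\partial K$ for the set of links with exactly one endpoint in $K$.

**Definition 3.1** (Protocol). Each worker holds an input in $\mathbb R^d$. A *$k$-bit protocol* follows a fixed list of oriented links, in which each link occurs at most $kd$ times in total. At each step the tail sends one bit to the head. This bit is an arbitrary measurable function of the sender's *view*: its input, the bits it has received, and a random seed shared by all vertices.

**Definition 3.2** (Variance factor). Let $\Gamma(G)$ be the infimum of all $\Gamma$ with the following property. For all $B,\sigma>0$ and all sufficiently large $d$, there is a $1$-bit protocol after which all vertices know a common vector $\hat{\boldsymbol g}$ satisfying

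$$
\mathbb E\hat{\boldsymbol g}=\boldsymbol\mu,\qquad \mathbb E\|\hat{\boldsymbol g}\|^2\le\Gamma\Big(\|\boldsymbol\mu\|^2+\frac{\sigma^2}{N}\Big), \tag{3.1}
$$

whenever the inputs $\boldsymbol g_u$ are i.i.d. with mean $\boldsymbol\mu$, with $\mathbb E\|\boldsymbol g_u-\boldsymbol\mu\|^2\le\sigma^2$ and $\|\boldsymbol g_u\|\le B$.

These are the oracle assumptions of [15]. The uncompressed average satisfies (3.1) with $\Gamma=1$.

**The packing integral.** Give each link a length $\ell_e>0$ and set $|\ell|=\sum_e\ell_e$. We regard links as intervals and write $\rho$ for the shortest-path distance between their points. For $A,A'\subset W$, let $P(A,r\mid A')$ be the largest number of points of $A$ at distance greater than $r$ from each other and from $A'\cup\{o\}$. Set $P(A,r)=P(A,r\mid\emptyset)$, and call a set attaining $P(A,r)$ a *maximum $r$-packing*. Every point of $A$ is within distance $r$ of such a packing or of $o$.

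**Definition 3.3.** We set

$$
\Lambda_\ell(A):=\int_0^\infty P(A,r)\,dr,\qquad
M(G):=\inf_{\ell}\Big\{|\ell|+\max_{A\subset W}\big(|A|-\Lambda_\ell(A)\big)\Big\}.
$$

One may read $\ell$ as link prices and $\Lambda_\ell(A)$ as the price of aggregating the workers in $A$. Note that $\Lambda_{t\ell}=t\Lambda_\ell$, and that the maximum is nonnegative. We write $f_z=\rho(z,\cdot)$ and $K(z,t)=\{v\in V:f_z(v)\le t\}$.

**Lemma 3.4.**

1. If $A'\subset A$, then $P(A,r\mid A')\le P(A,r)-P(A',r)$.
2. We have $\Lambda_\ell(A)\le(2+2\ln N)|\ell|$ and $N/(2+2\ln N)\le M(G)\le N$.
3. For a Borel set $T\subset[0,\infty)$, the integral $\int_T|\partial K(z,t)|\,dt$ is at most the total length of $f_z^{-1}(T)$.

*Proof.* For 1, take the union of the two packings.

For 2, the balls of radius $r/2$ around an $r$-packing are disjoint, and each has length at least $r/2$. Thus $P(A,r)\le\min\{N,2|\ell|/r\}$, and $P(A,r)=0$ for $r\ge|\ell|$. Integration gives the first claim. The lower bound on $M(G)$ follows by considering $A=\emptyset$ and $A=W$, and the upper bound by letting $\ell\to0$.

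For 3, every link of $\partial K(z,t)$ contains a point where $f_z=t$, and $f_z$ is $1$-Lipschitz on each link. ∎

**Quantized communications.** We use the following variant of the quantizer in [1], with a small fixed parameter $s_0>0$.

**Definition 3.5** (Dithered quantizer). For $\boldsymbol y\in\mathbb R^m$ and $\omega\in(0,1]$, let $s$ be the smallest number $2^is_0\ge\|\boldsymbol y\|$ with $i\in\{0,1,\dots\}$. Let $\theta=s\sqrt{\omega/m}$. With a dither $\boldsymbol\tau$ uniform on $[0,1)^m$, set $\mathcal Q_\omega(\boldsymbol y)=\theta\lfloor\boldsymbol y/\theta+\boldsymbol\tau\rfloor$.

**Lemma 3.6.** The quantizer is unbiased and satisfies

$$
\mathbb E\|\mathcal Q_\omega(\boldsymbol y)\|^2\le(1+\omega)\|\boldsymbol y\|^2+s_0^2,\qquad \|\mathcal Q_\omega(\boldsymbol y)\|\le3\|\boldsymbol y\|+s_0 .
$$

Apart from the exponent $i$, its output can be stored in $\beta(\omega)m$ bits, where $\beta(\omega):=\frac12\log_2(1/\omega)+5$.

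*Proof.* Each rounding error is centred, is at most $\theta$ in modulus, and has variance at most $\theta^2/4$. Also $s\le\max\{2\|\boldsymbol y\|,s_0\}$. This gives both inequalities.

The integer vector $\mathcal Q_\omega(\boldsymbol y)/\theta$ has $\ell_1$-norm at most $2m\omega^{-1/2}$. For each entry, store its sign, its $\lceil\frac12\log_2(1/\omega)\rceil$ lowest bits, and the remaining quotient in unary with a stop bit. The quotients sum to at most $2m$. ∎

The unary part absorbs large entries, so sparse gradients need no flattening.

## 4 CO-SGD Algorithm

Chained one-bit SGD (CO-SGD) sends different blocks of coordinates through different hierarchies.

**Definition 4.1** (Plan). A *plan* consists of:

- a sequence of subsets of $V$, called layers, starting with a set $A\subset W$ and ending with $\{o\}$;
- for each element of a non-final layer, a simple path, possibly trivial, to an element of the next layer;
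- a precision $\omega_i\in(0,1]$ for each non-final layer $i$, with $\sum_i\omega_i\le3$.

Its *load* $y_e$ on a link $e$ is the sum of $\beta(\omega_i)$ over the paths through $e$, where $i$ is the layer in which the path starts. The *empty plan* has $A=\emptyset$ and no load.

*Initialization:* Fix finitely many plans $p$, with worker sets $A_p$ and loads $y^p_e$. Fix block sizes $d_p$ with $\sum_pd_p\le d$, and set $\bar n=\sum_p|A_p|d_p/d$. All vertices know $\boldsymbol x_0$.

*At iteration $t$:*

1. **Workers computation.** Each worker draws an independent stochastic gradient at $\boldsymbol x_t$.
2. **Assignment.** After a shared uniform cyclic shift of the coordinates, disjoint blocks of sizes $d_p$ are assigned to the plans.
3. **Aggregation.** In plan $p$, each worker of $A_p$ starts with its own block. Each element of layer $i$ applies $\mathcal Q_{\omega_i}$ to its vector and sends the result unchanged along its path. Each element of the next layer adds what it receives.
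4. **Server computation.** The server assembles the blocks, fills unassigned coordinates with zeros, and divides by $\bar n$. Call the result $\bar{\boldsymbol g}$.
5. **Broadcast.** The server keeps a fresh uniform cyclic window of $m=\lfloor d/11\rfloor$ coordinates of $\bar{\boldsymbol g}$, multiplies it by $d/m$, and applies $\mathcal Q_1$. It sends the result along a spanning tree. Padding with zeros gives $\hat{\boldsymbol g}$.
6. **Update.** Every vertex sets $\boldsymbol x_{t+1}=\boldsymbol x_t-\delta\hat{\boldsymbol g}$.

## 5 Convergence Guarantees

We first analyse an arbitrary family of plans.

**Proposition 5.1.** Let $\mathcal P$ be a finite family of plans containing the empty plan, and suppose that

$$
\operatorname{val}(\mathcal P):=\inf_\ell\Big\{\tfrac14|\ell|+\max_{p\in\mathcal P}\Big(|A_p|-\sum_e\ell_ey_e^p\Big)\Big\}>0.
$$

For large $d$ and suitable block sizes, an iteration of CO-SGD is a $1$-bit protocol satisfying (3.1) with $\Gamma=CN/\operatorname{val}(\mathcal P)$.

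*Proof.* By linear programming duality, there is a probability vector $\pi$ with $\sum_p\pi_py_e^p\le\frac14$ for all $e$ and $\sum_p\pi_p|A_p|=\operatorname{val}(\mathcal P)$. Take $d_p=\lfloor\pi_pd\rfloor$. Then $\bar n\ge\operatorname{val}(\mathcal P)/2$ for large $d$.

By Lemma 3.6, the exponents lie in a finite range that does not depend on $d$. Hence each link carries at most $d/4+5d/11+O(1)\le d$ bits.

Condition on the shift. Let $\boldsymbol\mu_I$ and $\sigma_I^2$ be the mean and variance of an input restricted to a block $I$. By induction over the layers, a message of layer $i$ that aggregates $n$ workers has mean $n\boldsymbol\mu_I$ and second moment at most

$$
\prod_{l\le i}(1+\omega_l)\,\big(n\sigma_I^2+n^2\|\boldsymbol\mu_I\|^2\big)+O_{\mathcal P}(s_0^2).
$$

Indeed, the messages added at a vertex are independent, so two of them with $n_1$ and $n_2$ workers have expected inner product $n_1n_2\|\boldsymbol\mu_I\|^2$. The product is at most $e^3$.

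Each coordinate is assigned to $p$ with probability $d_p/d$. Therefore $\mathbb E\bar{\boldsymbol g}=\boldsymbol\mu$ and, since $|A_p|\le N$,

$$
\mathbb E\|\bar{\boldsymbol g}\|^2\le\frac{e^3}{\bar n}\big(\sigma^2+N\|\boldsymbol\mu\|^2\big)+O_{\mathcal P}(s_0^2).
$$

The broadcast is unbiased. For large $d$, it multiplies this bound by at most $24$ and adds $s_0^2$. It remains to choose $s_0$ small in terms of $\mathcal P$, $N$ and $\sigma$. ∎

For $n\le N/2$, define the isoperimetric profile $\kappa(n)=\min\{|\partial K|:n\le|K\cap W|\le N/2\}\ge1$.

**Theorem 5.2.** For every network, CO-SGD achieves

$$
\Gamma(G)\le C\mathcal L\,\frac N{M(G)}\qquad\text{and}\qquad
\Gamma(G)\le C\Theta,\quad\text{where }\ \Theta:=1+\sum_{i\ge0:\ 2^i\le N/2}\frac{\log(i+2)}{\kappa(2^i)} .
$$

*Proof.* Each of the two constructions below produces only finitely many plans as $\ell$ varies. We add the empty plan to both families.

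*First bound.* Fix $\ell$ and a nonempty $A\subset W$. Let $r_0=\max_{u\in A}\rho(u,o)\le\Lambda_\ell(A)$, $r_j=2^{-j}r_0$ and $h=\lceil\log_2N\rceil$. Let $\mathcal N_j$ be a maximum $r_j$-packing of $A$. Use the layers

$$
A,\quad \mathcal N_h\cup\{o\},\quad\dots,\quad\mathcal N_0\cup\{o\}=\{o\},
$$

with all precisions equal to $1/(h+1)$. Join each element to a nearest element of the next layer. Since $r_j|\mathcal N_j|\le2\int_{r_j/2}^{r_j}P(A,r)\,dr$, the paths have total length at most

$$
Nr_h+\sum_{j=1}^hr_{j-1}|\mathcal N_j|\le5\Lambda_\ell(A).
$$

Thus $\sum_e\ell_ey_e\le C\mathcal L\Lambda_\ell(A)$. Rescaling $\ell$ gives $\operatorname{val}(\mathcal P)\ge M(G)/(4C\mathcal L)$, and Prop. 5.1 applies.

*Second bound.* It suffices to find, for each $\ell$ with $|\ell|=1$, a plan with $A=W$ and $\sum_e\ell_ey_e\le C\Theta$. This gives $\operatorname{val}(\mathcal P)\ge cN/\Theta$.

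Let $h=\lfloor\log_2(N/2)\rfloor$. For $0\le j\le h$ and $u\in W$, let $r_j(u)$ be the least $r$ such that $K(u,r)$ contains at least $2^j$ workers. A point lies in fewer than $2^j$ of the open balls with centre $u$ and radius $r_j(u)/2$. To see this, take the centre $u$ with largest $r_j(u)$ among them: all these centres are at distance less than $r_j(u)$ from it. Lemma 3.4(3) now gives

$$
\sum_{u\in W}\int_0^{r_j(u)/2}|\partial K(u,t)|\,dt\le2^j .
$$

The integrand is at least $1$, so $\sum_ur_j(u)\le2^{j+1}$. For $i\le j$, it is at least $\kappa(2^i)$ when $t\ge r_i(u)$. Hence

$$
2^{-j}\sum_{u\in W}r_j(u)\le\frac2{\kappa(2^i)}+2^{i-j+2}. \tag{5.1}
$$

We choose layer $j$ by the greedy rule of Mettu and Plaxton [13]. Scan the workers by increasing $r_j$, and admit $z$ unless an admitted worker lies within distance $4r_j(z)$. Then layer $0$ is $W$, and every worker $u$ is within $4r_j(u)$ of layer $j$. The balls $K(z,r_j(z))$ around admitted workers are disjoint.

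A worker $u$ in such a ball has $r_j(u)\ge\frac34r_j(z)$, since otherwise $z$ would have been rejected. Therefore $r_{j+1}(z)\le r_j(z)+r_{j+1}(u)\le\frac73r_{j+1}(u)$. Averaging over each ball, the shortest paths from layer $j$ to layer $j+1$ have total length at most $C2^{-j}\sum_ur_{j+1}(u)$.

Layer $h$ has at most four elements, which we join to $o$. Take $\omega_j=(j+1)^{-2}$ for $j<h$, and $\omega_h=1$. Using (5.1) with $i=\lfloor j/2\rfloor$,

$$
\sum_e\ell_ey_e\le C+C\sum_{j=1}^h\log(j+1)\Big(\frac1{\kappa(2^{\lfloor j/2\rfloor})}+2^{-j/2}\Big)\le C'\Theta. \qquad ∎
$$

**Corollary 5.3.** Let $f$ be $L$-smooth, with a stochastic gradient oracle as in Def. 3.2. Run CO-SGD with a protocol satisfying (3.1).

1. If $f$ is convex and has a minimizer $\boldsymbol x_*$ with $\|\boldsymbol x_0-\boldsymbol x_*\|\le R$, then for a suitable $\delta$ the mean $\bar{\boldsymbol x}_T$ of $\boldsymbol x_0,\dots,\boldsymbol x_{T-1}$ satisfies
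$$
\mathbb Ef(\bar{\boldsymbol x}_T)-f(\boldsymbol x_*)\le\frac{2\Gamma LR^2}T+2R\sigma\sqrt{\frac\Gamma{NT}} .
$$
2. If $f(\boldsymbol x_0)-\inf f\le\Delta$, then for a suitable $\delta$,
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\boldsymbol x_t)\|^2\le\frac{2\Gamma L\Delta}T+2\sigma\sqrt{\frac{2\Gamma L\Delta}{NT}} .
$$

*Proof.* For 1, take $\delta\le1/(2L\Gamma)$. Convexity, (3.1) and $\|\nabla f\|^2\le2L(f-f(\boldsymbol x_*))$ give

$$
\mathbb E\|\boldsymbol x_{t+1}-\boldsymbol x_*\|^2\le\mathbb E\|\boldsymbol x_t-\boldsymbol x_*\|^2-\delta\,\mathbb E[f(\boldsymbol x_t)-f(\boldsymbol x_*)]+\delta^2\Gamma\sigma^2/N .
$$

For 2, take $\delta\le1/(L\Gamma)$. Smoothness and (3.1) give

$$
\mathbb Ef(\boldsymbol x_{t+1})\le\mathbb Ef(\boldsymbol x_t)-\tfrac\delta2\,\mathbb E\|\nabla f(\boldsymbol x_t)\|^2+L\delta^2\Gamma\sigma^2/(2N).
$$

In both cases, sum over $t$ and optimize $\delta$. ∎

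## 6 Lower Bounds

We first study protocols with small error, and reduce the general case to them afterwards. Up to and including Prop. 6.3, we fix the following setting.

The workers of a nonempty set $U\subset W$ hold independent inputs $\boldsymbol X_u\sim\mathcal N(0,I_d)$, and the other vertices hold nothing. Write $\boldsymbol S_K=\sum_{u\in K\cap U}\boldsymbol X_u$. A deterministic $k$-bit protocol, with $k\ge1$, lets the server estimate $\boldsymbol S_U$ with mean squared error at most $\varepsilon|U|d$.

A *cut* is a set $K\subset V\setminus\{o\}$. Let $\Pi_K$ be the bits sent over $\partial K$ in either direction, and set

$$
\boldsymbol Z_K=\mathbb E[\boldsymbol S_K\mid\Pi_K],\qquad D(K)=\tfrac1d\,\mathbb E\|\boldsymbol S_K-\boldsymbol Z_K\|^2 .
$$

By Lemma A.1, $D(K)\le\varepsilon|U|$, and $D(K)\ge\sum_iD(K_i)$ for disjoint cuts $K_i\subset K$. For $K\subset K'$, the same lemma gives

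$$
\mathbb E\|\boldsymbol Z_{K'}-\boldsymbol Z_K-\boldsymbol S_{K'\setminus K}\|^2=d\,\big(D(K')-D(K)\big). \tag{6.1}
$$

We call the pair $K\subset K'$ *accurate* if $D(K')-D(K)\le\frac1{24}|(K'\setminus K)\cap U|$.

The first lemma limits the length of an accurate chain of small cuts.

**Lemma 6.1.** Let $x\ge1$, and let $K_1\subset\dots\subset K_m$ be cuts with $|\partial K_i|\le x$. Suppose that the numbers $n_i=|K_i\cap U|$ are strictly increasing and that all pairs are accurate. Then $m\le2^{C_0kx\mathcal L}$.

*Proof.* *Step 1: a separated binary tree of cuts.* The *width* of a set of indices is $\max n_i-\min n_i$ over that set. A *cluster of depth $0$* is a single index. A *cluster of depth $p+1$* is a union of two clusters of depth $p$, one to the left of the other, whose gap is at least $192$ times each of their widths. Here the *gap* is $n_{i'}-n_i$, where $i$ is the last index of the left cluster and $i'$ is the first index of the right one.

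Let $Q=386\lceil\log_2N+2\rceil$. We claim that any $Q^p$ consecutive indices contain a cluster of depth $p$. For the induction step, split $Q^{p+1}$ indices into $Q$ consecutive blocks and take a cluster of depth $p$ in each. By the pigeonhole principle, $386$ of these have widths that are all zero or all in one interval $[2^a,2^{a+1})$. The gap between the first and the last of them is at least the sum of the other $384$ widths. These two therefore form a cluster of depth $p+1$.

Since $\log_2Q\le C\mathcal L$, it remains to show that every cluster has depth $p\le8kx$.

*Step 2: each level carries information.* View the cluster as a complete binary tree of subclusters, with levels $0,\dots,p$. For a non-root node $\nu$, let $\gamma_\nu\ge1$ be the gap between $\nu$ and its sibling, and let $i(\nu)$ be the index of $\nu$ adjacent to this gap. Write $\boldsymbol Z_i=\boldsymbol Z_{K_i}$. With fresh independent standard Gaussian vectors $\boldsymbol\zeta_\nu$, set

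$$
\boldsymbol Y_\nu=\boldsymbol Z_{i(\nu)}+\sqrt{\gamma_\nu/24}\;\boldsymbol\zeta_\nu .
$$

By (6.1), the difference of the $\boldsymbol Y$'s of two siblings estimates the sum of the $\gamma_\nu$ inputs in their gap with mean squared error at most $d\gamma_\nu/8$. At level $l$ there are $2^{l-1}$ such sums, and they are independent. Let $\boldsymbol X$ denote all inputs. The Gaussian rate-distortion bound [6] gives, in nats,

$$
I\big(\boldsymbol X;(\boldsymbol Y_\nu)_{\text{levels }1,\dots,l}\big)\ge2^{l-1}\,\tfrac d2\ln8\ge2^{l-1}d .
$$

Let $h_\nu$ be the mutual information of $\boldsymbol X$ and $\boldsymbol Y_\nu$ given the $\boldsymbol Y$'s of the non-root proper ancestors of $\nu$. Let $\bar h_a$ be its average over level $a$. The $\boldsymbol Y$'s are independent given $\boldsymbol X$, so conditioning on more of them can only decrease $h_\nu$. The chain rule thus yields $\sum_{a\le l}2^a\bar h_a\ge2^{l-1}d$.

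Multiply by $2^{-l}$ and sum over $l=1,\dots,p$ to get $\sum_a\bar h_a\ge pd/4$. This sum is the average over all leaves of $I(\boldsymbol X;\boldsymbol Y_{\rm path})$, where $\boldsymbol Y_{\rm path}$ collects the $p$ variables on the path to the leaf. Fix a leaf $i$ with $I(\boldsymbol X;\boldsymbol Y_{\rm path})\ge pd/4$.

*Step 3: one cut holds much of this information.* For $\nu$ on the path, both $i$ and $i(\nu)$ belong to $\nu$. By (6.1) and accuracy,

$$
\mathbb E\|\boldsymbol Z_{i(\nu)}-\boldsymbol Z_i\|^2\le2d\operatorname{width}(\nu)\le d\gamma_\nu/96 .
$$

The vector $\boldsymbol Z_i$ takes at most $2^{kxd}$ values. Since the Gaussian law maximizes entropy for a given second moment,

$$
\frac{pd}4\le H(\boldsymbol Z_i)+I(\boldsymbol X;\boldsymbol Y_{\rm path}\mid\boldsymbol Z_i)
\le kxd+\sum_{\nu}\frac{\mathbb E\|\boldsymbol Z_{i(\nu)}-\boldsymbol Z_i\|^2}{2\gamma_\nu/24}\le kxd+\frac{pd}8 .
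$$

Hence $p\le8kx$. ∎

We now pass from chains to arbitrary networks, using a dichotomy. A sphere that stays far from the workers does not meet the much smaller spheres around them, so their costs add. Spheres that keep passing close to the workers form a long chain, and Lemma 6.1 forces most of them to cut many links.

**Lemma 6.2.** Let $|\ell|=1$ and $\Lambda=\Lambda_\ell$. Every $A\subset U$ has a subset $A'$ with $|A\setminus A'|\le48\varepsilon|U|$ and

$$
\Lambda(A)\le C_2\mathcal L\,\big(k\mathcal L+\Lambda(A)-\Lambda(A')\big).
$$

*Proof.* *Step 1: selecting spheres.* For $j\ge1$, let $r_j=2^{-j}$ and let $\mathcal N_j$ be a maximum $r_j$-packing of $A$. As $P(A,\cdot)$ is nonincreasing and vanishes on $[1,\infty)$,

$$
\Lambda(A)\le\sum_jr_j|\mathcal N_j|\le2\Lambda(A). \tag{6.2}
$$

For $z\in\mathcal N_j$ and $J\in\{2,4,8,\dots\}$, consider the set of radii

$$
T_{j,z}=\big\{t\in(0,r_j/4):\ 2^{-2J}r_j<\operatorname{dist}(t,f_z(A))\le2^{-J}r_j\big\}.
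$$

Since $0\in f_z(A)$, this distance is always below $r_j/4$. It is at most $r_j/(16N)$ on a set of measure at most $r_j/8$. Every other radius belongs to $T_{j,z}$ for some $J<\log_2(16N)$, and there are at most $\mathcal L$ such values of $J$.

We can therefore fix $J$, and a residue class of $j$ modulo $2J$, such that

$$
\sum_{(j,z)}|T_{j,z}|\ge\frac{\Lambda(A)}{16J\mathcal L}. \tag{6.3}
$$

Here $|T_{j,z}|$ is Lebesgue measure. In (6.3) and below, $j$ ranges only over the chosen class.

Let $(j,z)\ne(j',z')$ with $j\le j'$, and let $t\in T_{j,z}$. We claim that

$$
f_z-t\ \text{ has a constant nonzero sign on the ball of radius }r_{j'}/4\text{ around }z'. \tag{6.4}
$$

If $j=j'$, this follows from $\rho(z,z')>r_j$. If $j<j'$, it follows from $|f_z(z')-t|>2^{-2J}r_j\ge r_{j'}$.

By (6.4), the sets $f_z^{-1}(T_{j,z})$ are pairwise disjoint. Lemma 3.4(3) gives

$$
\sum_{(j,z)}\int_{T_{j,z}}|\partial K(z,t)|\,dt\le1. \tag{6.5}
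$$

Each $K(z,t)$ here contains $z$ and not $o$, so the integrand is at least $1$. Set $C_1=\max\{64,4C_0\}$. If $J\le C_1k\mathcal L$, then (6.3) and (6.5) prove the lemma with $A'=A$. From now on, assume that $x:=J/(C_1k\mathcal L)>1$. In particular, $J\ge\max\{128,\mathcal L\}$.

*Step 2: removing workers.* Let $\mathcal F$ be the finite family of distinct cuts $K(z,t)$ with $t\in T_{j,z}$. By (6.4), any two members are nested or disjoint. For $F\in\mathcal F$, let $a(F)\ge0$ be $D(F)$ minus the sum of $D$ over the maximal members strictly inside $F$. Then

$$
D(K)=\sum_{F\in\mathcal F,\ F\subset K}a(F)\quad(K\in\mathcal F),\qquad\sum_{F\in\mathcal F}a(F)\le\varepsilon|U| .
$$

A *window* is a set $K'\setminus K$, where $K=K(z,t)$ and $K'=K(z,t')$ with $t<t'$ in the same $T_{j,z}$. It is *bad* if the pair $K\subset K'$ is not accurate. It *charges* those $F\in\mathcal F$ that lie inside $K'$ but not inside $K$. Their weights $a(F)$ sum to $D(K')-D(K)$.

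Let $A'$ consist of the workers of $A$ that lie in no bad window. Take a minimal collection of bad windows whose union is that of all bad windows. We claim that it charges each $F$ at most twice.

Consider first two windows of the collection that come from distinct pairs $(j,z)$ and $(j',z')$, with $j\le j'$. Let $K'\setminus K$ be the first. By (6.4), the set $K(z',r_{j'}/4)$ lies inside $K$, inside $K'\setminus K$, or outside $K'$. Minimality excludes the middle case. In the other two cases, no $F$ is charged by both windows.

Within one pair $(j,z)$, a window charges $F$ exactly when $\max_Ff_z\in(t,t']$. Among three intervals with a common point, one is covered by the other two, which minimality again excludes. This proves the claim, and hence $|A\setminus A'|\le24\cdot2\varepsilon|U|$.

*Step 3: counting radii.* Put $s_j=2^{-J/2}r_j$. Every $t\in T_{j,z}$ is of at least one of the following three kinds.

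(a) *$|\partial K(z,t)|>x$.* By (6.5), these radii have total measure at most $1/x=C_1k\mathcal L/J$.

(b) *$|\partial K(z,t)|\le x$ and $\operatorname{dist}(t,f_z(A'))\le2s_j$.* Fix $(j,z)$, and pick one such radius from each component of $\mathbb R\setminus f_z(A')$ that contains one. Any two of the picked radii bound a window containing a worker of $A'$, so they give an accurate pair. By Lemma 6.1, there are at most $2^{C_0kx\mathcal L}\le2^{J/4}$ such components. Each contributes measure at most $4s_j$. By (6.2), the total measure over all $(j,z)$ is at most

$$
8\cdot2^{-J/4}\Lambda(A)\le\frac{\Lambda(A)}{32J\mathcal L}.
$$

(c) *$\operatorname{dist}(t,f_z(A'))>2s_j$.* Fix $j$, and let $b_j$ be the measure of these radii, summed over $z$. For each of them, choose $u\in A$ with $|f_z(u)-t|\le2^{-J}r_j$. Then $\rho(u,z)\le r_j/3$, and $u$ is at distance greater than $s_j$ from $A'\cup\{o\}$. Points chosen for different centres $z$ are more than $s_j$ apart.

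For $r\in[2^{-J}r_j,s_j]$, take a maximal subset of the chosen points with pairwise distances greater than $r$. It has at most $P(A,r\mid A')$ elements. Every radius under consideration is within $2r$ of $f_z(u')$ for some element $u'$ chosen for the same centre $z$. Thus $b_j\le4rP(A,r\mid A')$.

Integrate this against $dr/r$ over $[2^{-J}r_j,s_j]$. These intervals have logarithmic length $\frac J2\ln2$ and are disjoint for different $j$. By Lemma 3.4(1),

$$
\sum_jb_j\le\frac{12}J\big(\Lambda(A)-\Lambda(A')\big).
$$

Adding the three bounds and comparing with (6.3), we obtain

$$
\frac{\Lambda(A)}{32\mathcal L}\le C_1k\mathcal L+12\big(\Lambda(A)-\Lambda(A')\big). \qquad ∎
$$

**Proposition 6.3.** There is $c_0>0$ such that, if $\varepsilon\le c_0/\mathcal L^2$, then for every $\ell$ some $A\subset U$ satisfies $|A|\ge|U|/2$ and $\Lambda_\ell(A)\le Ck\mathcal L^2|\ell|$.

*Proof.* Normalize $|\ell|=1$ and apply Lemma 6.2 repeatedly, starting from $A=U$. As long as $\Lambda(A)>2C_2k\mathcal L^2$, it gives

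$$
\Lambda(A')\le\Big(1-\frac1{2C_2\mathcal L}\Big)\Lambda(A).
$$

Initially $\Lambda(U)\le2+2\ln N\le e^{2\mathcal L}$. The process therefore stops after at most $C\mathcal L^2$ steps. It removes at most $48C\mathcal L^2\varepsilon|U|$ workers, which is at most $|U|/2$ if $c_0$ is small. ∎

We can now complete the proof of (1.1).

**Theorem 6.4.** Let $G$ be any network and $d\ge1$. Let all workers hold independent inputs $\boldsymbol X_u\sim\mathcal N(0,I_d)$, with sum $\boldsymbol S$. For every $1$-bit protocol,

$$
n^*:=\tfrac1d\,\mathbb E\big\|\mathbb E[\boldsymbol S\mid\text{view of the server}]\big\|^2\le C\mathcal L^6M(G).
$$

Consequently, $\Gamma(G)\ge cN/(\mathcal L^6M(G))$.

*Proof.* We may assume $n^*\ge M(G)\ge N/(2+2\ln N)$. Let $\boldsymbol F$ be the conditional expectation in the statement, and let $w_u=\frac1d\mathbb E\langle\boldsymbol F,\boldsymbol X_u\rangle$. Then $\sum_uw_u=n^*$, and Bessel's inequality gives $\sum_uw_u^2\le n^*$.

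The weights above $4$ sum to at most $n^*/4$, and so do those below $n^*/(4N)$. The remaining range is covered by $C\mathcal L$ dyadic intervals. Hence there is $w\in(0,4]$ such that $U=\{u:w_u\ge w\}$ satisfies

$$
w|U|\ge cn^*/\mathcal L .
$$

Apply Lemma A.2 with $k=\lceil C_3\mathcal L^3/w\rceil$. If $C_3$ is large, the resulting protocol has $\varepsilon=2n^*/(kw^2|U|)\le c_0/\mathcal L^2$. Fix any $\ell$, and let $A$ be given by Prop. 6.3. Then

$$
n^*\le C\mathcal L\,w|A|
=C\mathcal L\,w\Lambda_\ell(A)+C\mathcal L\,w\big(|A|-\Lambda_\ell(A)\big)
\le C'\mathcal L^6|\ell|+C'\mathcal L\max_{A'\subset W}\big(|A'|-\Lambda_\ell(A')\big).
$$

Taking the infimum over $\ell$ proves the first claim.

For the second, take a protocol satisfying (3.1) with $B=2\sigma$. Let $\psi$ and $\Phi$ be as in Lemma A.3, and use the inputs $\psi(\boldsymbol y+\sigma\boldsymbol X_u/\sqrt d)$. Then $\mathbb E\hat{\boldsymbol g}=\nabla\Phi(\boldsymbol y)$ for every $\boldsymbol y$. Take the divergence at $\boldsymbol y=0$, differentiating the Gaussian density on the left. This gives

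$$
\frac{\sqrt d}{\sigma}\,\mathbb E\langle\boldsymbol S,\hat{\boldsymbol g}\rangle=\operatorname{tr}\nabla^2\Phi(0)\ge\frac d2 .
$$

At $\boldsymbol y=0$ we have a $1$-bit protocol on the $\boldsymbol X_u$, and the server knows $\hat{\boldsymbol g}$. The Cauchy–Schwarz inequality yields $\sigma^2d/4\le n^*d\cdot\Gamma\sigma^2/N$. Hence $\Gamma\ge N/(4n^*)$. ∎

**Corollary 6.5** (Isoperimetric threshold).

1. If $\alpha>1$, $a>0$ and $\kappa(n)\ge a(\log n)^\alpha$ for all $n\le N/2$, then $\Gamma(G)$ is bounded in terms of $\alpha$ and $a$ only. This covers expanders, and square grids and tori of any fixed dimension at least two.
2. If $0\le\alpha<1$, there are networks with $\kappa(n)\ge(\log n)^\alpha$ for all $n\le N/2$ and $\Gamma(G)\ge(\log N)^{1-\alpha-o(1)}$.

*Proof.* Part 1 follows from the second bound of Theorem 5.2.

For part 2, take a ring of $N$ workers with $q=\lceil(\log N)^\alpha\rceil$ parallel links between neighbours, and give every link length $t$. For $r<(i+1)t$, a ball of radius $r$ contains at most $2i+1$ workers. Hence $P(A,r)\ge|A|/(2i+1)-1$. Summing over $2i+1\le\sqrt N$ gives $\Lambda_\ell(A)\ge ct|A|\log N$ whenever $|A|\ge2\sqrt N$. With $t=1/(c\log N)$, we get $M(G)\le CqN/\log N+2\sqrt N$. Now apply Theorem 6.4. ∎

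The converse also applies to biased optimization methods. Call an algorithm *memoryless* if, in each iteration, the workers draw fresh stochastic gradients and run a $1$-bit protocol on them. The query point, the protocol and the final output may depend arbitrarily on the server's past views, but no other state is kept.

**Corollary 6.6.** Let $B\ge2\sigma$ and $T\ge(\sigma/(LR))^2$. For every memoryless algorithm with $T$ iterations and $\boldsymbol x_0=0$, there is an instance of Corollary 5.3(1) on which its output $\hat{\boldsymbol x}$ satisfies

$$
\mathbb Ef(\hat{\boldsymbol x})-\min f\ge\frac{c}{\mathcal L^3}\,\frac{R\sigma}{\sqrt{M(G)\,T}} .
$$

Together with Corollary 5.3, this identifies $M(G)$ as the effective number of workers, up to a power of $\mathcal L$.

*Proof.* Let $n=C\mathcal L^6M(G)\ge1$ be the bound of Theorem 6.4. Set $r=\sigma/(4\sqrt{nT})$ and $\lambda=r/R\le L$. For $\|\boldsymbol y\|\le r$, consider

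$$
f(\boldsymbol x)=\lambda^{-1}\Phi(\lambda\boldsymbol x-\boldsymbol y),\qquad\text{with oracle }\ \psi(\lambda\boldsymbol x-\boldsymbol y-\sigma\boldsymbol X/\sqrt d).
$$

This is an admissible instance by Lemma A.3. Given the past, the score for $\boldsymbol y$ of the server's view in one iteration is $\frac{\sqrt d}\sigma\mathbb E[\boldsymbol S\mid\text{view}]$. By Theorem 6.4 and the chain rule, the total Fisher information has trace at most $\mathcal I:=Tnd^2/\sigma^2=d^2/(16r^2)$.

Give $\boldsymbol y$ the product squared-cosine prior on $[-r/\sqrt d,r/\sqrt d]^d$. The van Trees inequality [8] states that every estimator satisfies

$$
\mathbb E\|\hat{\boldsymbol y}-\boldsymbol y\|^2\ge\frac{d^2}{\mathcal I+\pi^2d^2/r^2}\ge\frac{r^2}{10}.
$$

Let $\hat{\boldsymbol y}$ be the projection of $\lambda\hat{\boldsymbol x}$ onto the ball of radius $r$. Since $2r\le\sigma/2$, Lemma A.3 gives $f(\hat{\boldsymbol x})-\min f\ge\|\hat{\boldsymbol y}-\boldsymbol y\|^2/(4\lambda)$. The average risk is therefore at least $rR/40$. ∎

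**Remark 6.7.** We do not determine the correct power of $\log\log N$ in (1.1). For instance, we do not know whether $\Gamma(G)$ is bounded on complete binary trees. The model counts bits and ignores latency. The upper bounds require $d$ to be large in terms of $G$ and $B/\sigma$, while the lower bounds hold for every $d$. Corollary 6.6 does not cover workers that store gradients or rounding errors between iterations.

## A Auxiliary Results

The first lemma uses the setting fixed at the start of Sec. 6. Its counterpart for tree networks is [18, Theorem 1].

**Lemma A.1.** Let $\boldsymbol e_K=\boldsymbol S_K-\boldsymbol Z_K$. If $K_1,\dots,K_p$ are disjoint subsets of a cut $K$, then

$$
\tfrac1d\,\mathbb E\Big\|\boldsymbol e_K-\sum_i\boldsymbol e_{K_i}\Big\|^2=D(K)-\sum_iD(K_i).
$$

Moreover, $D(K)\le\varepsilon|U|$.

*Proof.* Let $\mathcal G_K$ be the $\sigma$-algebra generated by $\Pi_K$ and the inputs outside $K$. A given string equals $\Pi_K$ exactly when each side of the cut, on receiving its incoming bits from that string, produces the outgoing ones. This is a product event. Hence the inputs inside and outside $K$ are independent given $\Pi_K$, and $\mathbb E[\boldsymbol e_K\mid\mathcal G_K]=0$.

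Every bit on a link with an endpoint outside $K_i$ is $\mathcal G_{K_i}$-measurable. Therefore so are $\boldsymbol e_{K_l}$ for $l\ne i$, and $\boldsymbol e_K-\boldsymbol e_{K_i}=\boldsymbol S_{K\setminus K_i}-\boldsymbol Z_K+\boldsymbol Z_{K_i}$. It follows that $\boldsymbol e_{K_1},\dots,\boldsymbol e_{K_p}$ and $\boldsymbol e_K-\sum_i\boldsymbol e_{K_i}$ are pairwise orthogonal, which proves the identity.

In particular, $D$ is monotone. The server's estimate and its own input are $\mathcal G_{V\setminus\{o\}}$-measurable, so $D(V\setminus\{o\})\le\varepsilon|U|$. ∎

The next lemma turns a weak estimate into an accurate one, at a cost linear in the reduction of the variance.

**Lemma A.2.** Let $\boldsymbol F$, $n^*$ and $w_u$ be as in the proof of Theorem 6.4. Let $U\ne\emptyset$, and suppose that $w_u\ge w>0$ on $U$. For every integer $k\ge1$, there is a deterministic $k$-bit protocol in dimension $9k^2d$ that satisfies the setting of Sec. 6 with $\varepsilon=2n^*/(kw^2|U|)$.

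*Proof.* Apply a shared Haar orthogonal matrix to all inputs, and its inverse to $\boldsymbol F$. This gives $\mathbb E[\boldsymbol F\boldsymbol X_u^\top]=w_uI_d$, and the output remains centred.

Next, let each $u\in U$ use the input $\frac w{w_u}\boldsymbol X_u+\sqrt{1-w^2/w_u^2}\,\boldsymbol X'_u$, and let every other worker use $\boldsymbol X_u'$. Here the $\boldsymbol X'_u$ are fresh standard Gaussian vectors. After division by $w$, the output has the form $\boldsymbol S_U+\boldsymbol R$, where

$$
\mathbb E\boldsymbol R=0,\qquad\mathbb E[\boldsymbol R\boldsymbol X_u^\top]=0\quad(u\in U),\qquad v:=\mathbb E\|\boldsymbol R\|^2\le n^*d/w^2 .
$$

Thus the conditional expectation of $\boldsymbol R$ given $(\boldsymbol X_u)_{u\in U}$ has only Hermite components of degree at least two. For standard Gaussian inputs with correlation $\varrho$, components of different degrees are orthogonal, and a component of degree $q$ has correlation $\varrho^q$ [14, Ch. 11]. Two runs on such inputs, with independent seeds, therefore satisfy $|\mathbb E\langle\boldsymbol R,\boldsymbol R'\rangle|\le\varrho^2v$.

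Now let $m=9k^2$, and give each $u\in U$ a standard Gaussian $d\times m$ matrix $\mathbf X_u$. Draw $k$ independent Haar orthonormal bases of $\mathbb R^m$. For each of their $km$ vectors $\boldsymbol a$, run the preceding protocol on $(\mathbf X_u\boldsymbol a)_{u\in U}$ with a fresh seed, and call its error $\boldsymbol R_{\boldsymbol a}$. This uses $kmd$ bits per link.

The server multiplies each output by $\boldsymbol a^\top/k$ and sums. It obtains $\sum_u\mathbf X_u+\frac1k\sum_{\boldsymbol a}\boldsymbol R_{\boldsymbol a}\boldsymbol a^\top$. For vectors from different bases, $\mathbb E\langle\boldsymbol a,\boldsymbol a'\rangle^4\le3/m^2$, so $\mathbb E|\langle\boldsymbol a,\boldsymbol a'\rangle|^3\le3m^{-3/2}$. The mean squared error is thus at most

$$
\frac v{k^2}\sum_{\boldsymbol a,\boldsymbol a'}\mathbb E|\langle\boldsymbol a,\boldsymbol a'\rangle|^3
\le vm\Big(\frac1k+\frac3{\sqrt m}\Big)=\frac{2vm}k\le\varepsilon|U|md .
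$$

Finally, fix all seeds and bases at values for which the error does not exceed its average. ∎

The last lemma provides a bounded oracle that is a function of a Gaussian sample.

**Lemma A.3.** Let $B\ge2\sigma$, let $\psi$ be the projection onto the ball of radius $B$, and let $\boldsymbol X\sim\mathcal N(0,I_d)$. There is an even, convex, $1$-smooth function $\Phi$ with $\nabla\Phi(\boldsymbol y)=\mathbb E\psi(\boldsymbol y+\sigma\boldsymbol X/\sqrt d)$. The vector inside this expectation has norm at most $B$ and variance at most $\sigma^2$. Moreover, $\nabla^2\Phi(\boldsymbol y)\succeq\frac12I_d$ for $\|\boldsymbol y\|\le\sigma/2$, and for all $\boldsymbol y$,

$$
\Phi(\boldsymbol y)-\Phi(0)\ge\tfrac14\min\{\|\boldsymbol y\|,\sigma/2\}^2 .
$$

*Proof.* The map $\psi$ is $1$-Lipschitz, so it does not increase variance. It is the gradient of the convex Huber function, and we take $\Phi$ to be the Gaussian smoothing of that function.

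If $\|\boldsymbol y\|\le\sigma/2$, Markov's inequality shows that $\boldsymbol y+\sigma\boldsymbol X/\sqrt d$ lies in the ball of radius $B$ with probability at least $5/9$. The Jacobian of $\psi$ is the identity inside this ball and positive semidefinite outside it. This gives the Hessian bound. The last inequality follows by integrating along rays from the minimizer $0$. ∎
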